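\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}

\newcommand{\ETSP}{\textsc{Ext-TSP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\rew}{\mathrm{rew}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{On the Extended TSP Problem with an Arbitrary Discount:\\ A PTAS for Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \ETSP{} we order the vertices of a weighted graph so as to maximize $\sum_{uv\in E} f(|d_u-d_v|)\,w(uv)$, where $d_v$ is the position of $v$ and $f$ is a non-increasing discount function that vanishes beyond a window of size $k$. The known approximation schemes for planar and bounded-treewidth graphs have $k$ in the exponent of their running time. We ask whether this is necessary.

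It is not. For every class of graphs that excludes a fixed minor, we give a deterministic PTAS in which $k$ and $f$ are part of the input. It runs in time $(2k)^{\kappa(\eps)}$ times a polynomial whose degree does not depend on $\eps$. For the step and linear discounts used in applications, the factor $(2k)^{\kappa(\eps)}$ can be replaced by a function of $\eps$ alone. For general discounts this cannot be done, even on trees of depth two, unless Gap-ETH fails.

The scheme also helps when the discount is unknown. On the same graph classes, we compute a random ordering whose worst-case ratio over all discount functions is within $1+\eps$ of the best possible for the given instance.
\end{abstract}

\section{Introduction}

A compiler can speed up a program by storing close together the blocks of code that often run one after the other. Newell and Pupyrev~\cite{NP} modeled this task as the Extended TSP (\ETSP) problem. The blocks are the vertices of a graph, and the weight of an edge counts the jumps between its endpoints. A jump over distance $i$ earns $f(i)$, where $f$ is non-increasing, $f(1)=1$, and $f(i)=0$ for $i>k$. We seek the ordering that earns the most.

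Mestre, Pupyrev and Umboh~\cite{MPU} gave the first theoretical treatment, for unit-size blocks and constant $k$. They obtained $(1+\eps)$-approximations in time $n^{O(kt/\eps)}$ for treewidth $t$ and $n^{O(k/\eps^2)}$ for planar graphs. They also solved trees exactly in time $n^{O(k)}$, and showed that $n^{o(k)}$ would contradict the ETH.

However, $k$ is the number of blocks that fit in some unit of memory, and it need not be small. This raises a question that does not seem to have been considered.

\begin{quote}
\emph{On sparse graphs, must the window be bounded in order to get within $1+\eps$ of the optimum in polynomial time?}
\end{quote}

There are reasons to expect so. For unbounded $k$ the problem contains \textsc{Min Bandwidth}, which is NP-hard to approximate within any constant even on caterpillars~\cite{DFU}. Moreover, a discount such as $f(i)=i^{-1/2}$ makes vertices compete for space at $\Theta(\log k)$ distance scales at once. We show that the answer is nevertheless no.

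\subsection{Our results}

Call $x$ a \emph{breakpoint} of $f$ if $f(x)>f(x+1)$. Let $\sigma=\sigma(f)$ be the number of intervals $[2^i,2^{i+1})$ that contain a breakpoint. Thus $1\le\sigma\le 1+\log_2 k$.

Our main result (Theorem~\ref{thm:main}) is a deterministic $(1+\eps)$-approximation for weighted graphs that exclude a fixed minor. It runs in time $2^{\kappa(\eps)\sigma}\,\poly\le(2k)^{\kappa(\eps)}\,\poly$. Here $\kappa(\eps)=(1/\eps)^{O(1/\eps)}$, and $\poly$ is a polynomial in the input length whose degree depends only on the excluded minor. Since we may assume $k<n$, this is a PTAS for all discount functions. To our knowledge, none was known for unbounded $k$ even on trees.

The scheme is efficient, meaning that its running time is $h(\eps)\,\poly$, when $k$ is fixed as in~\cite{MPU}. The same holds for step and linear discounts with unbounded $k$ (Corollary~\ref{cor:eptas}). For general discounts, on trees of depth two, we rule out an FPTAS assuming $\mathrm{P}\ne\mathrm{NP}$, and running time $h(\eps)\,n^{o(\eps^{-2/5})}$ assuming Gap-ETH (Theorem~\ref{thm:hard}).

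Finally, handling every discount lets us handle an unknown one. On minor-free graphs we find a distribution over orderings whose worst ratio over all $f$ is within $1+\eps$ of the best possible (Theorem~\ref{thm:unknown}).

The main difficulty is that a dynamic program must track the free space in $\Theta(\log k)$ regions around a vertex. To stay polynomial, it can afford only a constant number of bits per region. We therefore use constant-size counters that are updated by randomized rounding. This turns the dynamic program into a Markov decision process of polynomial size, which we solve exactly. Some regions will overflow, and the optimal policy may try to exploit lucky roundings. We prove that no policy gains much in this way, and then we remove the randomness.

\subsection{Related work}

The closest work is~\cite{MPU}. That paper also shows that \ETSP{} is APX-hard on general graphs, so a PTAS requires some restriction on the graph. With the step discount, the same objective is used to reorder graph data in memory~\cite{Gorder}.

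Our reduction from minor-free graphs to bounded treedepth is known. It combines Baker's layering~\cite{Baker}, its extension to excluded minors~\cite{DeVos,DHK}, and the treedepth fragility theorem of Dvo\v{r}\'ak and Sereni~\cite{DS}. Such reductions give approximation schemes for maximum constraint satisfaction over arbitrary alphabets~\cite{RWZ}. Those schemes do not apply here, because they cannot force distinct vertices into distinct positions. Our work lies in solving the bounded-treedepth case.

For a single size constraint on trees, Feldmann and Foschini~\cite{FF} compute optimal balanced partitions with a $1+\eps$ violation of the sizes. Our hierarchy of intervals is a one-dimensional shifted dissection in the style of Arora~\cite{Arora}. Probabilistic counters go back to Morris~\cite{Morris}. Mean-preserving rounding of sizes under adaptive policies is used for stochastic knapsack~\cite{BGK,LY}. There the randomness comes with the input, whereas we add it to a deterministic problem in order to shrink the state space.

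Our model for an unknown discount is analogous to robust randomized matchings~\cite{MSS} and to cache-oblivious tree layout~\cite{Alstrup}, which concern different objectives.

\section{Problem definition and hardness}

The input is an undirected graph $G=(V,E)$ on $n$ vertices, positive rational weights $w$, and a table of rationals $1=f(1)\ge\dots\ge f(k)\ge0$. We set $f(i)=0$ for $i>k$. Truncating $f$ adds at most one breakpoint, so we assume $k<n$.

A \emph{layout} is a bijection $d:V\to[n]$, where $[n]=\{1,\dots,n\}$. The \emph{length} of an edge $uv$ is $|d_u-d_v|$. Let $W_x(d)$ be the total weight of the edges of length at most $x$, and let $\mu_x=f(x)-f(x+1)$. The objective is
\[
\val(d)=\sum_{uv\in E}f(|d_u-d_v|)\,w(uv)=\sum_x\mu_xW_x(d),
\]
and its maximum is denoted by $\opt$.

We use Gap-ETH~\cite{Dinur,MR} in the following form. There are $\beta,\eta>0$ such that no $O(2^{\beta m})$ time algorithm distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which every assignment violates at least $\eta m$ clauses. Only the second part of the next theorem depends on this hypothesis.

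\begin{theorem}\label{thm:hard}
When $f$ is part of the input, \ETSP{} on weighted trees of depth two
\begin{enumerate}
\item has no FPTAS unless $\mathrm{P}=\mathrm{NP}$;
\item has no $(1+\eps)$-approximation running in time $h(\eps)\,n^{o(\eps^{-2/5})}$, for any function $h$, unless Gap-ETH fails.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a 3-CNF formula with $m$ clauses, where $m$ is large, and an integer $r\in[m]$. We encode the formula as an exact cover instance, and then turn each set into a star. Stars that are brought next to the root must share the space around it. They will do so most profitably when they form an exact cover.

\paragraph{The set system.}
Create an element for each clause $C$, and an element $(x,C)$ for each variable $x$ of $C$. For each variable $x$, create the set of all elements $(x,C)$. For each clause $C$ and each assignment $\alpha$ to its variables that satisfies it, create the set $\{C\}\cup\{(x,C):\alpha(x)=\text{false}\}$. Number the elements $1,\dots,L$, where $L\le4m$. Each element lies in at most $7$ sets.

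A satisfying assignment gives an exact cover. Conversely, given a subfamily $X$, make $x$ true if its set is in $X$. This satisfies every clause whose elements are all covered exactly once. So if every assignment violates at least $\nu$ clauses, then every subfamily has at least $\nu$ elements that it does not cover exactly once.

\paragraph{A concave function.}
For $i\in[L]$ let
\[
\omega_i=m^{-12}(1+1/r)^{-i},\qquad N_i=2\lceil\omega_i^{-2}\rceil,\qquad \delta_i=\omega_i-\omega_{i+1},
\]
with $\omega_{L+1}=0$. For $z\in\mathbb{Z}_{\ge0}^L$ put
\[
P_i(z)=\sum_{l\le i}z_lN_l,\qquad \Phi(z)=\sum_i\delta_i\sqrt{2P_i(z)}.
\]
Let $g(x)=\sqrt x-\sqrt{x-1}$, and consider a star with $z_iN_i$ edges of weight $\omega_i$ for each $i$. Each length occurs at most twice in a layout of a star, and $g(1)+\dots+g(p)=\sqrt p$. Hence the optimal value of this star under the discount $g$ is $\Phi(z)$. It is attained by placing the leaves on alternating sides in order of decreasing weight.

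Subadditivity of the square root gives $\Phi(z)\le\sum_iz_i\omega_i\sqrt{2N_i}\le3\sum_iz_i$. Let $p_i=P_i(\one)$, where $\one$ is the all-ones vector. Expanding the square shows that $\Phi(z)=\frac12\Phi(\one)+\Lambda(z)-\Psi(z)$, where
\[
\Lambda(z)=\sum_i\frac{\delta_iP_i(z)}{\sqrt{2p_i}},\qquad
\Psi(z)=\sum_i\frac{\delta_i\bigl(\sqrt{P_i(z)}-\sqrt{p_i}\bigr)^2}{\sqrt{2p_i}}.
\]
The function $\Lambda$ is linear. For the indicator vector $\one_A$ of a set $A$ we have $P_i(\one_A)\le p_i$, and so $\Lambda(\one_A)\le\frac12\Phi(\one_A)$.

Clearly $\Psi(\one)=0$. Now suppose that $z\le7\cdot\one$ and $z_i\ne1$. Then for some $l\in\{i-1,i\}$ with $l\ge1$ we have $|P_l(z)-p_l|\ge N_i/2\ge\omega_l^{-2}$. We also have
\[
\bigl(\sqrt{P_l(z)}+\sqrt{p_l}\bigr)^2\le14p_l,\qquad p_l\le4(r+1)\omega_l^{-2},\qquad \delta_l\ge\frac{\omega_l}{r+1}.
\]
So the $l$-th term of $\Psi(z)$ is at least $(r+1)^{-5/2}/160$. Each $l$ serves at most two indices $i$, and therefore
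\begin{equation}\label{eq:psi}
\Psi(z)\ge\frac{|\{i:z_i\ne1\}|}{320\,(r+1)^{5/2}}.
\end{equation}

\paragraph{The tree.}
For each set $A$, the root has a child $v_A$, joined to it by an edge of weight $\tau_A=\Phi(\one_A)-\Lambda(\one_A)>0$. For each $i\in A$, attach $N_i$ leaves to $v_A$ by edges of weight $\omega_i$. Let $R=m^8$. Set $f(x)=1$ for $x\le R$, and $f(x)=g(x)$ for $R<x<n$. The tree has $n=m^{O(1)}2^{O(m/r)}$ vertices.

Let $U=\sum_A\Phi(\one_A)+\frac12\Phi(\one)=O(m)$. For a subfamily $X$ with $z=\sum_{A\in X}\one_A$, define
\[
F(X)=\sum_{A\in X}\tau_A+\Phi(z)+\sum_{A\notin X}\Phi(\one_A)=U-\Psi(z).
\]
We show that
\begin{equation}\label{eq:opt}
\opt=\max_XF(X)\pm O(m^{-3}).
\end{equation}

Given $X$, place the root and the vertices $v_A$ with $A\in X$ consecutively. They occupy at most $R$ positions. Put all their leaves on alternating sides of this group, by decreasing weight. Lay out every other star optimally on its own. The $x$-th leaf on either side of the group is within distance $x+R$ of its parent, and $\sum_{x\le p}g(x+R)\ge\sqrt p-\sqrt R$. So the value is at least $F(X)-2\omega_1\sqrt R$.

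Conversely, given a layout, let $X$ consist of the sets $A$ for which $v_A$ is within distance $R$ of the root. The root edges of the other sets contribute at most $g(R+1)\sum_A\tau_A=O(m^{-3})$. Discard the leaf edges of length at most $R$, and those whose leaf is within distance $R$ of the root. This loses $O(mR\omega_1)=O(m^{-3})$. Each star outside $X$ now contributes at most $\Phi(\one_A)$. A remaining leaf of a star in $X$, at distance $y$ from the root, has discount at most $g(y-R)$. Each value of $y$ occurs at most twice, so these leaves contribute at most $\Phi(z)$ in total. This proves~\eqref{eq:opt}. It stays true if we round the weights and discounts up to multiples of $n^{-O(1)}$.

\paragraph{The gap.}
If the formula is satisfiable, then $\opt\ge U-O(m^{-3})$. If every assignment violates at least $\nu$ clauses, then~\eqref{eq:psi} gives $\opt\le U-\Omega(\nu r^{-5/2})+O(m^{-3})$.

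For the first part, take $r=m$ and $\nu=1$. The tree has polynomial size, and a suitable $\eps=\Theta(m^{-7/2})$ separates the two cases.

For the second part, take $\nu=\eta m$ and let $r$ be a large constant. A suitable $\eps=\Theta(r^{-5/2})$ separates the two cases. The running time is then $h(\eps)\,(m^{O(1)}2^{O(m/r)})^{o(r)}$, which is $O(2^{\beta m})$ if $r$ is large enough.
\end{proof}

\section{Approximation algorithm for bounded treedepth}

An \emph{elimination forest} of $G$ is a rooted forest on $V$ such that every edge of $G$ joins a vertex to one of its ancestors. Its \emph{height} is the largest number of vertices on a root-to-leaf path. The least possible height is the \emph{treedepth} of $G$. A vertex counts as its own ancestor unless we say \emph{proper}.

\begin{theorem}\label{thm:td}
Given an instance, an elimination forest of height $D$, and an integer $q\ge8$, we can deterministically find a layout of value at least $(1-7/q)\,\opt$ in time $2^{\kappa\sigma}\,\poly$, where $\kappa=q^{O(q)}D\log(2D)$.
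\end{theorem}

The proof takes up this section. We first define a decision process whose outcome is a layout. We then show that some policy earns a large reward, and that for every policy the reward is, in expectation, not much larger than the value of the layout. Finally, we compute and derandomize an optimal policy.

Set
\[
B=5q,\qquad b=B^q,\qquad \gamma=\frac1{64\,b^2D^3q},\qquad M=\gamma^{-3}.
\]
The algorithm tries every $\theta\in[q]$ and keeps the best result. For a given $\theta$, let
\[
K_0=1,\qquad K_j=B^{\theta+q(j-1)}\quad(j\ge1).
\]
Each ratio $b_j=K_{j+1}/K_j$ is an integer between $B$ and $b$. In particular,
\begin{equation}\label{eq:geo}
\sum_{0\le i<j}K_{i+1}\le2(K_j-1)\qquad\text{for all }j\ge0.
\end{equation}
The \emph{level} $j(x)$ of a breakpoint $x$ is the index $j$ with $K_j\le x<K_{j+1}$. Let $J$ be the set of levels of the breakpoints. Then $|J|\le2\sigma$.

\subsection{Randomized counters}

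A \emph{counter} of capacity $c\ge0$ holds an integer reading $\rho$, initially $0$. It \emph{accepts} a size $s>0$ if
\[
s\le c\qquad\text{and}\qquad \rho+Ms/c\le(1+\gamma)M.
\]
An accepted size may be \emph{charged} to the counter. This adds $\lfloor Ms/c\rfloor$ or $\lceil Ms/c\rceil$ to $\rho$, using a fresh coin chosen so that the mean increase is $Ms/c$. Since $(1+\gamma)M$ is an integer, the reading never exceeds it.

\begin{claim}\label{cl:counter}
Suppose that at most $n$ sizes are offered to a counter of capacity $c$, each chosen with knowledge of all earlier coins. Let $S$ be the total size charged.
\begin{enumerate}
\item[(a)] $\E(S-c)^+\le2\gamma c$.
\item[(b)] If the offered sizes always total at most $c$, then all of them are accepted with probability at least $1-2\gamma$.
\end{enumerate}
\end{claim}

\begin{proof}
We may assume $c>0$. Let $A$ be $M/c$ times the size charged so far. Then $\rho-A$ is a martingale. The conditional variance of each step is at most the increase of $A$ in that step. Hence, at the end,
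\[
\E(\rho-A)^2\le\E A=\E\rho\le2M.
\]
Since $\rho\le(1+\gamma)M$, we get $\E(A-M)^+\le\gamma M+\sqrt{2M}\le2\gamma M$. This is~(a).

In~(b), a size can be refused only at a time when $\rho-A>\gamma M$. By Kolmogorov's inequality for martingales, this ever happens with probability at most $2M/(\gamma M)^2=2\gamma$.
\end{proof}

\subsection{The decision process}

We visit the vertices in a depth-first preorder of the elimination forest. A \emph{move} for a vertex $v$ specifies
\begin{itemize}
\item a digit $a_v(j)\in[b_j]$ for each $j\in J$;
\item a \emph{declared size} $s_v\in[1,n]$, which is a power of $1+\gamma$;
\item a level $\ell(v)\in J\cup\{\infty\}$;
\item if $\ell(v)<\infty$, a \emph{host} $h(v)$, which is a proper ancestor of $v$ satisfying $\ell(h(v))>\ell(v)$.
\end{itemize}
We call $v$ a \emph{guest} of $h(v)$. The \emph{territory} $T_v$ consists of $v$ and the territories of its guests. Informally, $v$ organizes its own surroundings at the levels below $\ell(v)$. At level $\ell(v)$ its whole territory, of size about $s_v$, is placed among the surroundings of its host.

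\paragraph{The layout.}
For $j\in J$ define
\[
\cell_j(v)=\begin{cases}
(v,j,a_v(j))&\text{if }j<\ell(v),\\
(h(v),j,a_v(j))&\text{if }j=\ell(v),\\
\cell_j(h(v))&\text{if }j>\ell(v).
\end{cases}
\]
If $\cell_j(v)=(u,j,a)$, we say that $v$ lies in \emph{row} $(u,j)$ and has \emph{index} $a$ there. Note that $u$ is an ancestor of $v$, and that the cells of $v$ depend only on the moves of its ancestors. Levels increase strictly along a chain of hosts, which gives the following facts.
\begin{enumerate}
\item[(P1)] If $j\ge\ell(z)$, then every vertex of $T_z$ has the same level-$j$ cell as $z$.
\item[(P2)] A nonempty row $(u,j)$ has $j<\ell(u)$. It consists of $u$ and the territories of the guests $z$ of $u$ with $\ell(z)\le j$.
\item[(P3)] All vertices of a row $(u,j)$ have the same cell as $u$ at every level above $j$.
\end{enumerate}
Order the cells of each level by their vertex $u$, and then by their index. The \emph{induced layout} sorts $V$ lexicographically by cells, from the highest level in $J$ to the lowest, breaking ties arbitrarily. By~(P3), every row is contiguous in this layout, and its vertices appear in order of index.

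\paragraph{Legal moves.}
When $u$ makes its move, it receives a \emph{size counter} of capacity $(1+\gamma)s_u-1$. It also receives a \emph{cell counter} for each cell $(u,j,a)$ with $j\in J$, $j<\ell(u)$ and $a\in[b_j]$. The capacity of this counter is $K_j-1$ if $a=a_u(j)$, and $K_j$ otherwise.

A move with $\ell(v)=\infty$ is always legal. A move with $\ell(v)=j<\infty$ is legal if $s_v$ is accepted both by the size counter of $h(v)$ and by the counter of $\cell_j(v)$. In that case $s_v$ is charged to these two counters, and we say that $v$ is charged to them. Thus a vertex touches only two counters, however many levels there are.

A \emph{policy} chooses a legal move for each vertex in turn, knowing all earlier moves and coins.

\paragraph{The reward.}
Let $x$ be a breakpoint and $j=j(x)$. An edge is \emph{certified for $x$} if its endpoints lie in the same level-$j$ row, with indices $a$ and $a'$ such that
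\begin{equation}\label{eq:cert}
|a-a'|\,K_j+4(K_j-1)\le x.
\end{equation}
The reward is
\[
\rew=\sum_x\mu_x\cdot w(\text{edges certified for }x).
\]

\subsection{Some policy earns a large reward}

The following observation separates our problem from \textsc{Min Bandwidth}. By giving up a small fraction of the edges, we can shorten the others by a common factor.

\begin{claim}\label{cl:slack}
For every layout $d$ there is a random layout $d'$ with the following property. For every $x$, each edge of length at most $x$ in $d$ has length at most $x-\lfloor x/q\rfloor$ in $d'$ with probability at least $1-2/q$.
\end{claim}

\begin{proof}
Choose a uniformly random residue modulo $q$, and move the vertices whose positions have that residue to the end. With probability at least $1-2/q$, neither endpoint of a given edge moves. In that case, if the edge had length $y\le x$, its new length is at most $y-\lfloor y/q\rfloor\le x-\lfloor x/q\rfloor$.
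\end{proof}

\begin{claim}\label{cl:complete}
For some $\theta\in[q]$ there is a policy with $\E\,\rew\ge(1-6/q)\,\opt$.
\end{claim}

\begin{proof}
We first construct \emph{ideal moves}, ignoring the counters. Apply Claim~\ref{cl:slack} to an optimal layout. Independently, choose $\theta$ uniformly at random. Then shift all positions by a uniformly random integer in $[0,K_{1+\max J})$. A \emph{$j$-block} is an interval $[tK_{j+1},(t+1)K_{j+1})$ with $t$ an integer. It splits into $b_j$ \emph{subblocks} of length $K_j$, numbered from left to right.

Let $a_v(j)$ be the number of the subblock that contains $v$. Let $\ell(v)$ be the least $j\in J$ such that the $j$-block of $v$ contains a proper ancestor of $v$, or $\infty$ if there is none. If $\ell(v)$ is finite, let $h(v)$ be the topmost ancestor of $v$ in that block. Blocks are nested, so $\ell(h(v))>\ell(v)$. Finally, let $s_v$ be the largest power of $1+\gamma$ that is at most $|T_v|$.

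For these moves,
\begin{equation}\label{eq:ideal}
\cell_j(v)=(u,j,a_v(j)),\quad\text{where $u$ is the topmost ancestor of $v$ in its $j$-block.}
\end{equation}
For $j\le\ell(v)$ this holds by definition. For $j>\ell(v)$, the vertices $v$ and $h(v)$ lie in the same subblock of a $j$-block, so it follows by induction from the statement for $h(v)$. In particular, the endpoints of an edge share a level-$j$ row whenever they share a $j$-block.

Fix a breakpoint $x$, let $j=j(x)$, and fix an edge of length at most $x$ in the optimal layout. We consider three bad events.
\begin{itemize}
\item Some $i\ge1$ has $K_i/B<x<BK_i$. At most two powers of $B$ lie strictly between $x/B$ and $Bx$, and each equals such a $K_i$ for at most one $\theta$. So this event has probability at most $2/q$. If it fails, then $x\le K_{j+1}/B$, and either $j=0$ or $x\ge5qK_j$. In both cases $5(K_j-1)\le\lfloor x/q\rfloor$.
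\item The new length $x'$ of the edge exceeds $x-\lfloor x/q\rfloor$. This has probability at most $2/q$.
\item Neither of the above occurs, but the endpoints lie in different $j$-blocks. This has probability at most $1/B\le1/q$.
\end{itemize}
If no bad event occurs, the endpoints share a row and their indices satisfy $|a-a'|K_j\le x'+K_j-1$. Then~\eqref{eq:cert} holds. We can therefore fix the random choices so that the ideal moves have reward at least $(1-5/q)\,\opt$.

Next, the ideal moves offer each counter a total size of at most its capacity. The guests of $u$ have disjoint territories that avoid $u$. So their declared sizes total at most $|T_u|-1\le(1+\gamma)s_u-1$. By~(P1) and~\eqref{eq:ideal}, the territories of the guests offered to a cell $(u,j,a)$ lie in one subblock. This subblock has $K_j$ positions, and one of them is taken by $u$ if $a=a_u(j)$.

The policy makes the ideal move whenever it is legal. Otherwise the vertex $v$ \emph{deviates}: it keeps its ideal digits and declared size, but takes $\ell(v)=\infty$. A deviating vertex still receives all the counters that its ideal guests need, with the same capacities. By Claim~\ref{cl:counter}(b), each vertex deviates with probability at most $4\gamma$. A certified edge stays certified unless an ancestor of its lower endpoint deviates. This has probability at most $4\gamma D\le1/q$.
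\end{proof}

\subsection{No policy gains much from overflows}

At the end of the process, the \emph{load} $Y$ of a counter is the sum of $|T_z|$ over the vertices $z$ charged to it. If its capacity is $c$, its \emph{excess} is $(Y-c)^+$. The load uses true sizes, whereas the counter saw only rounded declared sizes.

\begin{claim}\label{cl:excess}
Fix any policy, and condition on the history up to and including the move of $u$. Then each counter of $u$ has expected excess at most $8\gamma D$ times its capacity.
\end{claim}

\begin{proof}
Let $\beta_t=(1+4\gamma)^t-1$, and suppose that the subtree of $u$ in the elimination forest has height $t$. We show by induction on $t$ that, under the stated conditioning, every counter of $u$ satisfies $\E(Y-c)^+\le\beta_tc$, and that $\E(|T_u|-s_u)^+\le\beta_ts_u$.

Fix a counter of $u$, and let $S$ be the total declared size charged to it. Then
\[
(Y-c)^+\le(S-c)^++\sum_{z\text{ charged}}(|T_z|-s_z)^+.
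\]
Every $z$ in the sum is a proper descendant of $u$, so the sum is empty if $t=1$. The history through the move of $z$ determines both $s_z$ and whether $z$ is charged. Hence, by induction, the sum has expectation at most $\beta_{t-1}\E S$. By Claim~\ref{cl:counter}(a),
\[
\E(Y-c)^+\le2\gamma c+\beta_{t-1}(1+2\gamma)c=\bigl((1+2\gamma)(1+\beta_{t-1})-1\bigr)c\le\beta_tc.
\]
For the size counter we have $|T_u|-s_u=(Y-c)+\gamma s_u$ and $c\le(1+\gamma)s_u$. Therefore
\[
\E(|T_u|-s_u)^+\le\bigl((1+\gamma)(1+2\gamma)(1+\beta_{t-1})-1\bigr)s_u\le\beta_ts_u.
\]
Finally, $\beta_D\le e^{4\gamma D}-1\le8\gamma D$.
\end{proof}

A policy might send its heaviest edges precisely to the rows that overflow. To rule out a gain from this, we bound the damage by a combination of excesses whose coefficients do not depend on the policy.

Let $Z(u,j)$ be the total excess of the cell counters of $u$ at levels at most $j$. Let $\tp_x(y)$ be the total weight of the $x$ heaviest edges from $y$ to its descendants, or of all such edges if there are fewer than $x$. Define
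\[
\pen=4b\sum_{y\in V}\sum_x\mu_x\,\tp_x(y)\sum_{u\text{ ancestor of }y}\frac{Z(u,j(x))}{K_{j(x)}},
\]
where $x$ ranges over the breakpoints.

\begin{claim}\label{cl:sound}
In every run, the induced layout has value at least $\rew-\pen$. For every policy, $\E\,\pen\le\opt/q$.
\end{claim}

\begin{proof}
Consider $\Delta+1$ consecutive cells of a nonempty row $(u,j)$, and write $Z=Z(u,j)$. By~(P1) and~(P2), these cells contain the territories charged to their counters. If one of them has index $a_u(j)$, it also contains $u$ and the territories of the guests of $u$ at lower levels. The vertex $u$ is paid for by the reduced capacity of that cell. By~\eqref{eq:geo}, the cell counters of $u$ at lower levels have total capacity at most $2(K_j-1)$. So the number of vertices in these cells is at most
\begin{equation}\label{eq:count}
(\Delta+1)K_j+2(K_j-1)+Z.
\end{equation}
Consequently, two vertices of the row whose indices differ by $\Delta$ are at distance at most $\Delta K_j+3(K_j-1)+Z$.

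Fix a vertex $y$ and a breakpoint $x$. Let $j=j(x)$, and let $(u,j)$ be the row of $y$. Suppose that some edge from $y$ to a descendant is certified for $x$ but has length greater than $x$. Then~\eqref{eq:cert} gives $Z>K_j-1$, and so $Z\ge K_j$ because $Z$ is an integer. By~\eqref{eq:count}, the whole row has at most $(b+2)K_j+Z\le(b+3)Z$ vertices. Since $x\ge K_j$, the edges from $y$ to its descendants in this row have total weight at most
\[
\left\lceil\frac{(b+3)Z}{x}\right\rceil\tp_x(y)\le4b\,\frac{Z}{K_j}\,\tp_x(y).
\]
Multiplying by $\mu_x$ and summing over $x$ and $y$ proves the first statement.

For the second statement, the cell counters in $Z(u,j)$ have total capacity at most $2K_{j+1}\le2bK_j$. Claim~\ref{cl:excess} thus gives $\E Z(u,j)\le16\gamma DbK_j$. Moreover,
\begin{equation}\label{eq:stars}
\sum_y\sum_x\mu_x\,\tp_x(y)\le D\cdot\opt.
\end{equation}
Indeed, the vertices $y$ at any one depth have disjoint subtrees. So there is a layout in which each of them is followed by its neighbors among its descendants, in order of decreasing weight. This shows that each depth contributes at most $\opt$ to the left side of~\eqref{eq:stars}. Altogether,
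\[
\E\,\pen\le4b\cdot D\cdot16\gamma Db\cdot D\cdot\opt=\opt/q.\qedhere
\]
\end{proof}

\subsection{Computing the layout}

\begin{proof}[Proof of Theorem~\ref{thm:td}]
Let the \emph{state} before the move of $v$ consist of the moves of the proper ancestors of $v$ and the readings of their counters. The state determines the legal moves for $v$. Together with the move of $v$, it determines the reward of the edges from $v$ to its ancestors. It also determines the distribution of the next state, because every proper ancestor of the next vertex in preorder is an ancestor of $v$. We thus have a Markov decision process with $n$ steps. Backward induction finds a policy that maximizes $\E\,\rew$ and whose move is a function of the current vertex and state.

A vertex has $O(b^{|J|}D|J|\gamma^{-1}\log n)$ possible moves. It has at most $b|J|+1$ counters, each with at most $2M$ readings. So the number of states per step is at most
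\[
\bigl(2^{O(b|J|\log M)}\log n\bigr)^D\le2^{O(\sigma bD\log M)}\,n,
\]
where we used $(\log n)^D\le2^{O(D\log 2D)}n$. The transition probabilities have a common denominator whose bit length is polynomial in $\gamma^{-1}\log n$. Hence the computation can be done exactly within the stated time.

For the value of $\theta$ given by Claim~\ref{cl:complete}, the computed policy satisfies
\[
\E(\rew-\pen)\ge(1-7/q)\,\opt,
\]
by Claims~\ref{cl:complete} and~\ref{cl:sound}.

We remove the randomness by the method of conditional expectations. Backward induction already gives the conditional expectation of $\rew$. The quantity $\pen$ is a known linear combination of the excesses of at most $nb|J|$ cell counters, where a counter that is never created has excess $0$. For one such counter, extend the state by its current load minus its capacity, which is an integer in $[-n,n]$. Whether a new vertex adds to this load is determined by the moves of its ancestors. So backward induction also gives the conditional expected excess. Treating each counter separately costs only a fixed polynomial factor.

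Now run the policy. After each move, choose among the at most four outcomes of the coins one that does not decrease the conditional expectation of $\rew-\pen$. By Claim~\ref{cl:sound}, the induced layout has value at least $(1-7/q)\,\opt$.
\end{proof}

\section{Approximation algorithms for minor-free graphs}

The next lemma is a constructive form of a theorem of Dvo\v{r}\'ak and Sereni~\cite{DS}. We include a proof because we need an explicit list of sets.

\begin{lemma}\label{lem:fragile}
Given a tree decomposition of $G$ of width $t$ and an integer $p\ge2$, we can compute in time $p^t\,\poly$ a list of $p^t$ vertex sets $X$, each with an elimination forest of $G-X$ of height at most $p^t$. Every vertex belongs to at most a $t/p$ fraction of the sets in the list.
\end{lemma}

\begin{proof}
Turn each bag into a clique, so that $G$ is chordal with clique number at most $t+1$. We use induction on $t$. The case $t=0$ is trivial. Components can be treated separately, merging their lists entry by entry, so let $G$ be connected.

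Let $L_0,L_1,\dots$ be the breadth-first layers from some vertex. We use two standard properties of chordal graphs~\cite{DMW,KP}. Each $G[L_i]$ is chordal with clique number at most $t$. For $i\ge1$, the neighbors in $L_{i-1}$ of a component of $G[L_i]$ form a clique.

Apply induction to every component of every layer, and merge the lists entry by entry. For each resulting set $X'$ and each residue modulo $p$, let $X$ consist of $X'$ and all layers with that residue. Each vertex lies in at most a $(t-1)/p+1/p$ fraction of these sets.

Consider a component $Q$ of a layer $L_i$ that was not removed. Its neighbors in $L_{i-1}\setminus X$ form a clique, so they lie on one root-to-leaf path in the forest of that layer. If there are any such neighbors, hang the forest of $Q-X$ below the lowest one. The result is an elimination forest of $G-X$. A root-to-leaf path meets fewer than $p$ layers, so the height is at most $p\cdot p^{t-1}$.
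\end{proof}

\begin{theorem}\label{thm:main}
Fix a graph $H$. For $0<\eps\le1/2$ there is a deterministic $(1+\eps)$-approximation for \ETSP{} on weighted $H$-minor-free graphs, with $k$ and $f$ part of the input, that runs in time
\[
2^{\kappa\sigma(f)}\,\poly\le(2k)^{\kappa}\,\poly,\qquad\text{where }\kappa=(1/\eps)^{O_H(1/\eps)}.
\]
The degree of the polynomial depends only on $H$.
\end{theorem}

\begin{proof}
Let $q=\lceil22/\eps\rceil$. By the algorithmic version~\cite{DHK} of a theorem of DeVos et al.~\cite{DeVos}, we can partition $V$ in polynomial time into $q$ parts such that removing any one part leaves treewidth $O_H(q)$. For each of these $q$ subgraphs, compute a tree decomposition of width at most $t=O_H(q)$ in time $2^{O(t)}n$~\cite{BDD}. Then apply Lemma~\ref{lem:fragile} with $p=tq$.

Adding the removed part to each set, we obtain a list of $q^{O_H(q)}$ sets $X$. Each $G-X$ comes with an elimination forest of height $q^{O_H(q)}$, and each vertex lies in at most a $2/q$ fraction of the sets.

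Deleting vertices from a layout does not lengthen any remaining edge. So for some $X$ in the list, the optimum of $G-X$ is at least $(1-4/q)\,\opt$. Run Theorem~\ref{thm:td} on every $G-X$, append $X$ to the layout, and return the best result. Its value is at least $(1-11/q)\,\opt\ge\opt/(1+\eps)$.
\end{proof}

Planar graphs and graphs of bounded treewidth exclude a fixed minor, so the theorem covers both classes treated in~\cite{MPU}. For the discounts used in~\cite{Gorder,NP}, the factor that depends on $k$ disappears.

\begin{corollary}\label{cor:eptas}
On $H$-minor-free graphs, with $k$ part of the input, there is a $(1+\eps)$-approximation running in time $h_H(\eps)\,\poly$ for each of the following:
\begin{itemize}
\item the step discount, $f(i)=1$ for $i\le k$;
\item the linear discounts, $f(1)=1$ and $f(i)=\lambda(1-i/k)$ for $1<i\le k$, where $0<\lambda\le1$.
\end{itemize}
\end{corollary}

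\begin{proof}
The step discount has $\sigma=1$. For a linear discount, let $f'(1)=1$ and $f'(i)=\min\{f(i),\lambda(1-\eps)\}$ for $i>1$. Then $(1-\eps)f\le f'\le f$. Every breakpoint of $f'$ other than $1$ lies in $[\eps k/2,k]$, so $\sigma(f')=O(\log(1/\eps))$. Apply Theorem~\ref{thm:main} to $f'$ and rescale $\eps$.
\end{proof}

\section{Approximation algorithm for an unknown discount}

The discount describes the hardware, and one binary may run on many machines. Write $\val_f$ and $\opt_f$ for the value and the optimum under $f$. Say that a random layout $d$ has \emph{ratio $\alpha$} if $\E\,\val_f(d)\ge\opt_f/\alpha$ for every discount $f$, with any window. Let $\alpha^*$ be the least ratio achievable on the given weighted graph.

If $E$ is a union of $s$ star forests, then $\alpha^*\le s$. To see this, choose one of the forests uniformly at random. Lay out each of its stars with the leaves on alternating sides, by decreasing weight. This is optimal for that forest under every $f$, and the optima of the $s$ forests sum to at least $\opt_f$. Thus $\alpha^*\le2$ on trees, $\alpha^*\le5$ on planar graphs~\cite{HMS}, and $\alpha^*\le n$ always.

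The bound for trees is tight. Give the root $a$ children through edges of weight $a^2$, and give each child $a^3$ leaves through edges of weight $1$. The maximum of $W_a$ is at least $a^3$, and the maximum of $W_{a^3}$ is at least $a^4$. If a layout has $p$ children within distance $a$ of the root, then
\[
W_a\le pa^2+2a^2,\qquad W_{a^3}\le a^3+(a-p)a^3+2(a^3+a).
\]
Hence $W_a/a^3+W_{a^3}/a^4\le1+7/a$ for every layout, and so $\alpha^*\ge2/(1+7/a)$.

On a particular instance $\alpha^*$ may be much closer to $1$. Our scheme lets us approach it on every minor-free instance.

\begin{theorem}\label{thm:unknown}
Fix $H$ and $\eps>0$. Given a weighted $H$-minor-free graph, we can compute in polynomial time a list of layouts whose uniform distribution has ratio $(1+\eps)\alpha^*$.
\end{theorem}

\begin{proof}
Assume that $E\ne\emptyset$, and let $\opt_x=\max_dW_x(d)$ for $x\in[n-1]$. Since $\opt_f\le\sum_x\mu_x\opt_x$, it suffices to achieve the ratio for the step discounts. Using Theorem~\ref{thm:main}, compute numbers $o_x$ with $\opt_x\le o_x\le(1+\eps)\opt_x$.

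Consider the zero-sum game in which we choose a layout $d$, an adversary chooses $x$, and we receive $W_x(d)/o_x\in[0,1]$. Its value is at least $1/((1+\eps)\alpha^*)$. A best response to a mixed strategy $(\lambda_x)$ of the adversary is an optimal layout for the discount proportional to $i\mapsto\sum_{x\ge i}\lambda_x/o_x$. Theorem~\ref{thm:main} finds such a response within a factor $1+\eps$.

Let the adversary play multiplicative weights~\cite{FS} against these responses for $T=O(\eps^{-2}n^2\log n)$ rounds. Its average regret is $O(\sqrt{(\log n)/T})\le\eps/n\le\eps/\alpha^*$. So against every $x$, our $T$ responses have average payoff at least
\[
\frac{1}{(1+\eps)^2\alpha^*}-\frac{\eps}{\alpha^*}\ge\frac{1-3\eps}{\alpha^*}.
\]
Rescaling $\eps$ completes the proof.
\end{proof}

\section{Conclusions and open problems}

On minor-free graphs, \ETSP{} can be approximated arbitrarily well in polynomial time, whatever the window. Our running time is exponential only in the number of scales on which the discount changes. We leave three questions open.
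\begin{enumerate}
\item For general discounts on trees, our exponent is $(1/\eps)^{O(1/\eps)}$, while the conditional lower bound is of order $\eps^{-2/5}$. Is time $n^{(1/\eps)^{O(1)}}$ achievable?
\item Is there a PTAS when the blocks have arbitrary sizes? Claim~\ref{cl:slack} uses unit sizes.
\item Can Theorem~\ref{thm:unknown} be proved for a single layout, compared with the best single layout?
\end{enumerate}

\end{document}
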